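\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\uu}{\bm{u}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}

\title{Statistical and Computational Limits of Self-Supervised\\ Image Denoising with Denaturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-supervised denoising with denaturation, a clean image in $\R^d$ is estimated from one noisy copy and $N$ noisy images that an unknown process has altered. The guarantee of Waida et al.\ for this task degrades with the average denaturation. We study the best dependence on the denaturation levels that any method can achieve. Let $r_k$ be the $k$-th smallest distance from a denatured image to the clean one. For independent sub-Gaussian noise with known variance proxy $\sigma^2$, and with no assumption on the denaturation, an exponential-time estimator has expected squared error at most a constant times $\min_k\{r_k^2+\sigma^2d/k+\sigma^2\log(eN/k)\}$. For Gaussian noise, this bound, capped at $\sigma^2d$, is minimax optimal for every sequence of levels, up to a universal factor and an additive $\sigma^2$. Thus, not knowing which images are useful costs only a logarithm, although pairwise similarity tests cannot resolve squared distances below $\sigma^2\sqrt d$. When the noise is Gaussian and $k\le d$ images are intact, we attain $\sigma^2(d/k+\min\{\sqrt d,\sqrt{dN}/k\})$ up to logarithmic factors in polynomial time. Under the bipartite planted clique conjecture, the exponent of this rate is optimal for polynomial-time methods when $k<N$ are fixed powers of $d$.
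\end{abstract}

\section{Introduction}
\label{sec:intro}
Self-supervised image denoising recovers a clean image without clean training data. A basic principle of the field, due to~\cite{lehtinen}, is that an independent noisy copy of an image can take the place of the clean target in a squared loss. Classical methods such as~\cite{buades,dabov} use repetition in another way: they search for observations similar to the given one and combine them.

In applications, the repetitions are seldom exact. The electron beam damages a Cryo-EM specimen while its movie is recorded, so the frames must be weighted unequally~\cite{grant}. In dynamic MRI, the organ moves between frames~\cite{xu}. If the motion is nearly periodic, some late frames are closer to the target than early ones. A denoiser therefore has to decide which of the denatured images deserve weight.

Waida et al.~\cite{waida} formulate this problem for a general unknown denaturation and prove a non-asymptotic bound for a time-aware extension of~\cite{lehtinen}. Their bound involves averages over all acquisition times, so heavily denatured images spoil it even if many others are intact. They ask how the influence of the denaturation levels can be reduced, and whether the curse of dimensionality can be avoided. Related work on averaging many high-dimensional means~\cite{marienwald,blanchard} discards distant observations by testing. With $d$ pixels and noise variance $\sigma^2$, such tests cannot see squared distances below order $\sigma^2\sqrt d$. It is natural to ask whether this resolution limits denoising itself.

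We answer these questions for the estimation problem of~\cite{waida}. Write $r_1\le\dots\le r_N$ for the sorted distances from the denatured images to the clean image. Our contributions are as follows:
\begin{itemize}
\item For independent sub-Gaussian noise with known variance proxy $\sigma^2$, we construct an estimator with risk $O(r_k^2+\sigma^2d/k+\sigma^2\log(eN/k))$ for all $k$ at once (Theorem~\ref{thm:upper}). It needs no assumption on the denaturation, and no term of order $\sqrt d$ appears. Its running time is exponential in $N$.
\item For Gaussian noise, we prove that this bound, capped at $\sigma^2 d$, is optimal for every sequence of denaturation levels, up to a universal factor and an additive $\sigma^2$, the noise variance of one pixel (Theorem~\ref{thm:lower}).
\item For Gaussian noise and $k\le d$, we give a polynomial-time estimator that pays the further term $\sigma^2\min\{\sqrt d,\sqrt{dN}/k\}$ up to logarithmic factors (Theorem~\ref{thm:poly}). Under the bipartite planted clique conjecture, the exponent of this term is optimal when $k<N$ are fixed powers of $d$ (Theorem~\ref{thm:hard}). For example, if $d$ out of $d^2$ images are intact, the minimax risk has order $\sigma^2\log d$, while the conjecture rules out $O(\sigma^2d^{1/2-\delta})$ in polynomial time for every $\delta>0$.
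\end{itemize}

\section{Preliminaries}
\label{sec:prelim}
We first fix the model and then explain where the standard approaches stop. Throughout, $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\dots,N\}$, and $c,C$ are positive universal constants that may change between lines.

\subsection{Problem Setting}
As in~\cite{waida}, the clean image $\x_0\in\R^d$ is fixed, and an unknown mapping $\phi$ turns it into $\phi_t(\x_0)$ at time $t$. Given distinct times $\tau_1,\dots,\tau_N>0$, put $\x_i=\phi_{\tau_i}(\x_0)$. We observe
\begin{equation}
\label{eq:model}
\y_i=\x_i+\bxi_i,\qquad i=0,1,\dots,N,
\end{equation}
and measure an estimator $\widehat\x$ by its risk $\E\|\widehat\x-\x_0\|^2$. The only regularity imposed on $\phi$ in~\cite{waida} is right-continuity at $t=0$. Linear interpolation in $t$ shows that this allows every configuration $(\x_0,\dots,\x_N)$, so we treat these vectors as arbitrary. The \emph{denaturation levels} $r_1\le\dots\le r_N$ are the numbers $\|\x_i-\x_0\|$, $i\in[N]$, in increasing order. An image is \emph{intact} if $\x_i=\x_0$.

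\begin{assumption}[Assumptions on noise]
\label{ass:noise}
The vectors $\bxi_0,\dots,\bxi_N$ are independent and $\sigma>0$ is known. Each result uses one of the following conditions:
\begin{enumerate}
\item[\textup{\textbf{(A)}}] $\E\exp\langle\uu,\bxi_i\rangle\le\exp(\sigma^2\|\uu\|^2/2)$ for all $\uu\in\R^d$ and all $i$.
\item[\textup{\textbf{(B)}}] $\bxi_i\sim\mathcal N(\bm 0,\sigma^2I_d)$ for all $i$.
\end{enumerate}
\end{assumption}
Condition (B) implies (A), and (A) implies $\E\bxi_i=\bm0$ and $\E\|\bxi_i\|^2\le\sigma^2d$. Under (A), the noise laws may be unknown and may vary with $i$. For instance, independent pixels with values in $[0,1]$ satisfy (A) with $\sigma=1/2$. If every image is recorded $M$ times independently, as in~\cite{waida}, we average the repetitions and replace $\sigma^2$ by $\sigma^2/M$. Under (B), this loses no information.

\subsection{Technical Background}
\label{sec:background}
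Theorem~1 of~\cite{waida} bounds the error of an empirical risk minimizer over a Lipschitz class $\mathcal F$ by a multiple of
\[
E_{\mathcal F}+G_\phi+L^2\E[\tau^2]
\]
plus sampling terms. Here $\tau$ is a random time, $L$ is the Lipschitz constant, $G_\phi=\|\E\phi_\tau(\x_0)-\x_0\|^2$, and $E_{\mathcal F}=\inf_{f\in\mathcal F}\E\|f(\y_0,\tau)-\y_\tau\|^2$. The last quantity is at least the noise energy $\E\|\y_\tau-\phi_\tau(\x_0)\|^2$ of one image.

A more demanding benchmark is an oracle that averages the $k$ least denatured images. Its risk is at most $r_k^2+\sigma^2d/k$. There are two standard ways to imitate it. The first tests whether each $\y_i$ is close to $\y_0$. In Gaussian noise, a test based on two images needs a squared distance of order $\sigma^2\sqrt d$~\cite{baraud}. The second treats each average of $k$ images as a candidate and selects among them with $\y_0$ as a noisy target. The usual selection bound~\cite{leung} then gives order
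\[
r_k^2+\sigma^2d/k+\sigma^2k\log(eN/k),
\]
which is again at least $\sigma^2\sqrt d$ for every $k$. We will remove the factor $k$ from the last term.

\section{A Voting Rule for Denatured Images}
\label{sec:vote}
Describing a subset of size $k$ takes about $k\log(eN/k)$ nats, and the second approach extracts all of them from $\y_0$. However, the weakly denatured images are almost as good as $\y_0$ as targets. We let every image vote on the candidates. A vote never lowers an unnormalized weight, and it raises the total weight only slightly. Bad voters therefore do little harm, while the good voters share the cost of the description.

\subsection{Definition}
Fix $\epsilon\in(0,1]$ and set
\[
\eta=\epsilon/14,\qquad \gamma=\eta(1-3\eta),\qquad \psi(\bth,\y)=\exp(-\eta\|\y-\bth\|^2/\sigma^2).
\]
For $A\subset[N]$, let $\overline\y_A$ be the average of $\y_i$ over $i\in A$. For $1\le m\le i\le N$, we define weights $W_{m,i}(A)$ on the $m$-element sets $A\subset[i]$. Write $Z_{m,i}$ for their sum and
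\[
\pi_{m,i}=Z_{m,i}^{-1}\sum_AW_{m,i}(A)\,\delta_{\overline\y_A}
\]
for the associated probability measure on images. If $i\in A$, set $W_{m,i}(A)=1$; this covers the initial case $i=m$. If $i\notin A$, set
\begin{equation}
\label{eq:update}
W_{m,i}(A)=W_{m,i-1}(A)\Big(1+\frac mN R_{m,i}(A)\Big),\qquad
R_{m,i}(A)=\frac{\psi(\overline\y_A,\y_i)}{\int\psi(\bth,\y_i)\,d\pi_{m,i-1}(\bth)}.
\end{equation}
Let $\Pi$ be the uniform average of all $\pi_{m,i}$ with $1\le m\le i\le N$. It is built from $\y_1,\dots,\y_N$ alone. The non-denatured image enters in the last step:
\begin{equation}
\label{eq:estimator}
\widehat\x_\epsilon=\frac{\int\bth\,\exp(-\gamma\|\y_0-\bth\|^2/\sigma^2)\,d\Pi(\bth)}{\int\exp(-\gamma\|\y_0-\bth\|^2/\sigma^2)\,d\Pi(\bth)}.
\end{equation}
This is a convex combination of $\y_1,\dots,\y_N$. To cover the case where none of them is useful, we also use the Euclidean projection $\clip(\cdot)$ onto the ball with center $\y_0$ and radius $2\sigma\sqrt d$.

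\subsection{Relations to Earlier Work}
The closest results are those of~\cite{marienwald,blanchard} on estimating many high-dimensional means. They choose convex weights by neighbor tests or by minimizing a risk bound, and show that the risk relative to the unprocessed estimate approaches an oracle value as the dimension grows. The analysis in~\cite{blanchard} covers unequal and unknown covariances. In model~\eqref{eq:model}, its tests have resolution $\sigma^2\sqrt d$ up to a logarithmic factor. We determine the risk below this scale. A similar model with one unbiased anchor is considered in~\cite{honest}, where the goal is a confidence ball.

If $r_k=0$, the problem is a case of semi-verified learning~\cite{csv} with a single verified sample. For list-decodable sub-Gaussian mean estimation, \cite{dks} show that the optimal squared error of a short list has order $\log(N/k)$, and \cite{cckl} obtain smaller Gaussian errors with longer lists. These works allow outliers that depend on the inliers, which is a stronger adversary than ours. Their dimension-free errors need the number of inliers to grow with $d$. We treat every $k$, including $k\ll d$, and allow the useful images to differ from $\x_0$.

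Several ingredients are known. The update~\eqref{eq:update} is a variant of predictive recursion~\cite{newton} and Soft-Bayes~\cite{orseau}, in which candidates are added over time. The step~\eqref{eq:estimator} is exponential weighting, and its analysis is standard~\cite{leung,zhang}. The new estimate is Lemma~\ref{lem:prior}, which shows that the votes divide the cost of selecting a subset by order $k$. The algorithm in Section~\ref{sec:poly} builds on the use of spectral projection together with distances or filtering in~\cite{vw,dkklt}. The threshold $\min\{\sqrt d,\sqrt{dN}/k\}$ also arises as a low-degree barrier for clustering balanced Gaussian mixtures in high dimension~\cite{even}. Our reduction combines the Gaussianization idea of~\cite{mawu} with a form of the reflection cloning of~\cite{bbh}.

\section{Theoretical Analysis}
\label{sec:theory}
For a sequence $\rho$ with $0\le\rho_1\le\dots\le\rho_N\le\infty$, define
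\begin{equation}
\label{eq:H}
H(\rho)=\min\Big\{\sigma^2d,\ \min_{k\in[N]}\Big(\rho_k^2+\frac{\sigma^2d}k+\sigma^2\log\frac{eN}k\Big)\Big\}.
\end{equation}
Note that $H(\rho)\ge\sigma^2$. This section shows that $H$ measures the hardness of the denoising task.

\subsection{On the Risk of the Voting Rule}
\begin{thm}
\label{thm:upper}
Suppose that Assumption~\ref{ass:noise}\textup{(A)} holds, and let $V=\max_i\E\|\bxi_i\|^2$. For all $\x_0,\dots,\x_N\in\R^d$, $\epsilon\in(0,1]$ and $k\in[N]$,
\begin{equation}
\label{eq:oracle}
\E\|\widehat\x_\epsilon-\x_0\|^2\le(1+\epsilon)\frac Vk+\frac C\epsilon\, r_k^2+\frac{C\sigma^2}{\epsilon^2}\log\frac{eN}k .
\end{equation}
Moreover, with $\epsilon=1$ and $r=(r_1,\dots,r_N)$, we have $\E\|\clip(\widehat\x_1)-\x_0\|^2\le CH(r)$.
\end{thm}
The proof is in Appendix~\ref{app:upper}. The estimator does not use $k$, $V$, the levels or the values of the times. When $r_k^2+\sigma^2\log(eN/k)$ is negligible compared with $V/k$, it matches the oracle variance $V/k$ with leading constant arbitrarily close to one. The other $N-k$ images affect~\eqref{eq:oracle} only through their number.

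In the random-time setting of~\cite{waida}, averages of the denaturation can thus be replaced by any quantile.
\begin{cor}
\label{cor:random}
Let $\tau_1,\dots,\tau_N$ be i.i.d.\ copies of $\tau$, and let every image be recorded $M$ times. Suppose that, given the times, the $M(N+1)$ noise vectors are independent and satisfy \textup{(A)}. Apply $\clip(\widehat\x_1)$ to the averaged images, with variance proxy $\sigma^2/M$. For all $q\ge0$ and $\alpha\in(0,1]$ with $P(\|\phi_\tau(\x_0)-\x_0\|^2\le dq)\ge\alpha$,
\[
\frac1d\,\E\|\clip(\widehat\x_1)-\x_0\|^2\le C\Big(q+\frac{\sigma^2}{\alpha MN}+\frac{\sigma^2\log(e/\alpha)}{Md}\Big).
\]
\end{cor}
For a fixed per-pixel denaturation $q$, this bound improves as $d$ grows. Hence the estimation of a fixed target has no curse of dimensionality.

\subsection{On Arbitrary Estimators}
We next ask whether some other method can use the denatured images better. Let
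\[
\mathcal R^*(\rho)=\inf_{\widehat\x}\ \sup\big\{\E\|\widehat\x-\x_0\|^2:\ r_k\le\rho_k\text{ for all }k\in[N]\big\},
\]
where the supremum is over $(\x_0,\dots,\x_N)$ and the estimator may use $\rho$, $\sigma$ and the times.

\begin{thm}
\label{thm:lower}
Suppose that Assumption~\ref{ass:noise}\textup{(B)} holds. For all $d,N\ge1$ and all $0\le\rho_1\le\dots\le\rho_N\le\infty$,
\[
cH(\rho)\le\mathcal R^*(\rho)+\sigma^2\le CH(\rho).
\]
If $N\le d$ or $\rho_{\lfloor N/2\rfloor+1}\ge\sigma$, then $cH(\rho)\le\mathcal R^*(\rho)\le CH(\rho)$.
\end{thm}
The proof is in Appendix~\ref{app:lower}. The additive $\sigma^2$ matters only if there are more images than pixels and most images lie within total distance $\sigma$ of the target. That regime contains robust estimation under a minority of mean shifts, which is studied in one dimension in~\cite{kotekal}.

\begin{rmk}
\label{rmk:mean}
The term $G_\phi$ of~\cite{waida} allows displacements to cancel. One might hope to replace $r_k$ in~\eqref{eq:oracle} by the least distance from $\x_0$ to an average of $k$ of the vectors $\x_1,\dots,\x_N$. This is impossible. Under \textup{(B)}, if $N\ge2k$, the minimax risk over configurations where that distance is zero is at least $c\sigma^2\min\{k,d\}$. The example, given in Appendix~\ref{app:lower}, is of the kind used for sparse aggregation~\cite{rigollet}.
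\end{rmk}

\section{Denoising in Polynomial Time}
\label{sec:poly}
The voting rule keeps a weight for every subset of images. We now study what remains possible in polynomial time under (B). As is customary, real arithmetic, eigendecomposition and Gaussian sampling are treated as exact polynomial-time operations. We describe the algorithm for $\sigma=1$, which is arranged by rescaling. Put $\Lambda=\log(edN)$ and $\ell_*=\lceil\log_2d\rceil$, and for $0\le\ell\le\ell_*$ let
\[
d_\ell=\lceil d/2^\ell\rceil,\qquad v_\ell=8(\ell+1)^2,\qquad w_\ell=24v_\ell\big(\sqrt{d_\ell\Lambda}+\Lambda\big).
\]

\paragraph{Splitting the Images}
We use the following standard device. Let $\y\sim\mathcal N(\x,I_d)$, and let $O$ be an $n\times n$ orthogonal matrix whose first column $(o_1,\dots,o_n)$ is positive. Apply $O$ to the list consisting of $\y$ and $n-1$ fresh standard Gaussian vectors, and divide the $j$-th output by $o_j$. The results are independent with laws $\mathcal N(\x,o_j^{-2}I_d)$. So we can create independent copies with any variances whose reciprocals sum to at most one. Since $1/2+\sum_\ell2/v_\ell<1$, we obtain two copies $\y'_{\ell,i},\y''_{\ell,i}$ of variance $v_\ell$ for each $\ell$ and each $i=0,\dots,N$, together with a validation copy $\y_0^{\rm val}$ of variance $2$.

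\paragraph{Screening and Halving}
Similarity tests are sharper in a smaller subspace, and sharper tests allow the subspace to be reduced further. We alternate these two operations. Fix $k\in[N]$ and start from $P_0=I_d$. In round $\ell=0,\dots,\ell_*$, we have an orthogonal projection $P_\ell$ of rank $d_\ell$. Compute
\[
D_{\ell,i}=\|P_\ell(\y'_{\ell,i}-\y'_{\ell,0})\|^2-2v_\ell d_\ell,\qquad
J_\ell=\{i\in[N]:D_{\ell,i}\le3\max\{D_{\ell,(k)},0\}+4w_\ell\},
\]
where $D_{\ell,(k)}$ is the $k$-th smallest of $D_{\ell,1},\dots,D_{\ell,N}$. Note that $|J_\ell|\ge k$. If $\ell<\ell_*$, let $Y_\ell$ have columns $P_\ell(\y''_{\ell,i}-\y''_{\ell,0})$, $i\in J_\ell$. Let $P_{\ell+1}$ project onto $d_{\ell+1}$ leading eigenvectors of $Y_\ell Y_\ell^\top$ within the range of $P_\ell$, and put $Q_\ell=P_\ell-P_{\ell+1}$.

\paragraph{Prediction}
Every $k\in[N]$ and every stopping round $T\in\{0,\dots,\ell_*\}$ give a candidate
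\[
\z_{k,T}=\sum_{\ell<T}Q_\ell\y''_{\ell,0}+\frac1{|J_T|}\sum_{i\in J_T}P_T\y''_{T,i}.
\]
Average the candidates with weights proportional to $\exp(-\|\y_0^{\rm val}-\z_{k,T}\|^2/8)$ and apply $\clip$. Call the result $\widehat\x_{\rm poly}$.

\begin{thm}
\label{thm:poly}
Suppose that Assumption~\ref{ass:noise}\textup{(B)} holds. The estimator $\widehat\x_{\rm poly}$ runs in time polynomial in $d$ and $N$ and has risk at most $C\sigma^2d$. For all $\x_0,\dots,\x_N$ and all $k\in[N]$,
\[
\E\|\widehat\x_{\rm poly}-\x_0\|^2\le C\bigg(r_k^2+\frac{\sigma^2d}k+\sigma^2\Lambda+\sigma^2\min\Big\{\sqrt{d\Lambda},\ \frac{\sqrt{dN}}k+\Lambda^3\sqrt{\frac Nk}\Big\}\bigg).
\]
\end{thm}
The proof is in Appendix~\ref{app:poly}. If $N\le d$, the inner minimum is at most $2d/k+\Lambda^6$. The risk is then at most $C(H(r)+\sigma^2\Lambda^6)$, so the optimal rate is nearly attained. If $k\le d$, then $\sqrt{N/k}\le\sqrt{dN}/k$, and the last two terms are at most $C\sigma^2\Lambda^3\min\{\sqrt d,\sqrt{dN}/k\}$. To show that this term is needed, we use the following hypothesis from~\cite[Conjecture~2.3]{bb}.

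\begin{assumption}[Bipartite planted clique conjecture]
\label{ass:bpc}
Let $n$ and $d$ be polynomially related, $\kappa=o(\sqrt n)$ and $p=o(\sqrt d)$. Consider a uniform random matrix in $\{0,1\}^{n\times d}$, and such a matrix in which a uniformly chosen $\kappa\times p$ submatrix is set to one. No randomized polynomial-time test distinguishes them with both error probabilities tending to zero.
\end{assumption}

\begin{thm}
\label{thm:hard}
Suppose that Assumptions~\ref{ass:noise}\textup{(B)} and~\ref{ass:bpc} hold. Fix $0<b<a$, and let $N=\lfloor d^a\rfloor$ and $k=\lfloor d^b\rfloor$. Suppose that
\[
\omega=\min\{1/2,\ (1+a)/2-b\}
\]
is positive, which holds whenever $b\le1$. For every $\delta>0$, no randomized polynomial-time estimator has risk $O(\sigma^2d^{\omega-\delta})$ as $d\to\infty$ uniformly over configurations with $k$ intact images.
\end{thm}
The proof is in Appendix~\ref{app:hard}, and Table~\ref{tab:rates} collects the resulting rates. They clarify the value of the time variable used in~\cite{waida}. If time tells us which images are intact, their average has risk $\sigma^2d/k$. Losing this information costs only a logarithmic term statistically. In the last two rows of the table, it costs a power of $d$ computationally.

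\begin{table}[ht]
\centering
\caption{Best worst-case risk divided by $\sigma^2$, up to factors $d^{o(1)}$, for Gaussian noise and $k=\lfloor d^b\rfloor$ intact images among $N=\lfloor d^a\rfloor$, with $0<b<a$ and $b\le1$. The two polynomial-time entries larger than $d/k$ are optimal under Assumption~\ref{ass:bpc}.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Regime & Any estimator & Polynomial time\\
\midrule
$a\le1$ or $b\le1/2$ & $d/k$ & $d/k$\\
$a>1$ and $1/2<b\le a/2$ & $d/k$ & $\sqrt d$\\
$a>1$ and $b>a/2$ & $d/k$ & $\sqrt{dN}/k$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For Gaussian noise, the quantity~\eqref{eq:H} gives the minimax risk of denoising with arbitrary denaturation, up to a universal factor and the variance of one pixel. The upper bound extends to sub-Gaussian noise. Under Assumption~\ref{ass:bpc}, polynomial-time methods fall short of it in the last two regimes of Table~\ref{tab:rates}. Several questions remain.
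\begin{itemize}
\item For $k>\max\{d,\sqrt N\}$, Theorems~\ref{thm:poly} and~\ref{thm:hard} do not match, and we do not know the best polynomial-time exponent.
\item Condition (A) excludes Poisson noise, and the efficient algorithm needs Gaussian noise of known variance. Both restrictions matter in microscopy.
\item Our estimators are not neural networks, and we report no experiments. It would be useful to know whether screening and halving can improve the training procedure of~\cite{waida}.
\end{itemize}

\appendix
\section{Proofs}
By rescaling, we take $\sigma=1$ in all proofs of theorems and lemmas.

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:random}}
\label{app:upper}
For a finitely supported probability measure $\pi$ on $\R^d$ and $\gamma>0$, define
\[
F_\gamma(\pi)=-\log\int\exp(-\gamma\|\bth-\x_0\|^2)\,d\pi(\bth).
\]
This function is convex in $\pi$. The first lemma is the standard bound for exponential weights.

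\begin{lem}
\label{lem:ew}
Let $\y=\x_0+\bxi$, where $\bxi$ satisfies \textup{(A)} with variance proxy $v$, and let $0<\gamma<1/(2v)$. For a fixed $\pi$, let $\widehat\pi$ be the probability measure proportional to $e^{-\gamma\|\y-\bth\|^2}d\pi(\bth)$. Its mean $\widehat\bth$ satisfies
\[
\E\|\widehat\bth-\x_0\|^2\le\frac{F_\gamma(\pi)}{\gamma(1-2\gamma v)}.
\]
\end{lem}
\begin{proof}
Put $D(\bth)=\|\bth-\x_0\|^2$ and $\widehat D(\bth)=\|\y-\bth\|^2-\|\bxi\|^2=D(\bth)-2\langle\bxi,\bth-\x_0\rangle$. The measure $\widehat\pi$ minimizes $\gamma\int\widehat D\,d\nu+\KL(\nu\|\pi)$ over probability measures $\nu$. Comparing with the deterministic measure $\nu\propto e^{-\gamma D}\pi$ gives
\[
\E\Big[\gamma\int\widehat D\,d\widehat\pi+\KL(\widehat\pi\|\pi)\Big]\le F_\gamma(\pi).
\]
The function $G=\gamma(1-2\gamma v)D-\gamma\widehat D$ satisfies $\E e^{G(\bth)}\le1$ by (A). The Donsker--Varadhan inequality and Jensen's inequality give
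\[
\E\Big[\int G\,d\widehat\pi-\KL(\widehat\pi\|\pi)\Big]\le\E\log\int e^G\,d\pi\le0.
\]
Add the two displays and use $D(\widehat\bth)\le\int D\,d\widehat\pi$.
\end{proof}

\begin{lem}
\label{lem:clip}
Under \textup{(A)}, every estimator $\z$ satisfies $\E\|\clip(\z)-\x_0\|^2\le2\E\min\{\|\z-\x_0\|^2,16d\}+8$.
\end{lem}
\begin{proof}
The projection is $1$-Lipschitz, and its range has diameter $4\sqrt d$. Hence
\[
\|\clip(\z)-\x_0\|\le\min\{\|\z-\x_0\|,4\sqrt d\}+\chi,\qquad\chi=\|\clip(\x_0)-\x_0\|=(\|\bxi_0\|-2\sqrt d)_+ .
\]
For an independent standard Gaussian vector $\g$, we have $\E e^{\|\bxi_0\|^2/4}=\E e^{\langle\bxi_0,\g\rangle/\sqrt2}\le\E e^{\|\g\|^2/4}=2^{d/2}$. Since $\chi^2\le(\|\bxi_0\|^2-4d)_+\le4e^{\|\bxi_0\|^2/4-d}$, it follows that $\E\chi^2\le4$.
\end{proof}

In the next two lemmas, $\eta,\gamma,\psi$ are as in Section~\ref{sec:vote}. The first says that a good voter strongly favors a good candidate whenever the current measure is poor.

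\begin{lem}
\label{lem:onevote}
Let $\y=\x+\bxi$, where $\bxi$ satisfies \textup{(A)} and $\|\x-\x_0\|\le r$. For fixed $\bth^*$ and $\pi$,
\[
\E\log\frac{\psi(\bth^*,\y)}{\int\psi(\bth,\y)\,d\pi(\bth)}\ge F_\gamma(\pi)-\eta\|\bth^*-\x\|^2-r^2.
\]
\end{lem}
\begin{proof}
Divide the numerator and denominator by $\psi(\x,\y)$, and note that
\[
\frac{\psi(\bth,\y)}{\psi(\x,\y)}=\exp\big(-\eta\|\bth-\x\|^2+2\eta\langle\bxi,\bth-\x\rangle\big).
\]
At $\bth=\bth^*$, the expected logarithm of this ratio is $-\eta\|\bth^*-\x\|^2$. For every $\bth$, condition (A) and the inequality $\|\bth-\x\|^2\ge(1-\eta)\|\bth-\x_0\|^2-r^2/\eta$ give
\[
\E\frac{\psi(\bth,\y)}{\psi(\x,\y)}\le e^{-\eta(1-2\eta)\|\bth-\x\|^2}\le e^{r^2-\gamma\|\bth-\x_0\|^2}.
\]
By Jensen's inequality, the expected logarithm of the new denominator is at most $r^2-F_\gamma(\pi)$.
\end{proof}

\begin{lem}
\label{lem:prior}
Under \textup{(A)}, for every $k\in[N]$,
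\[
\E F_\gamma(\Pi)\le\frac{\eta V}{(1-2\eta)k}+2r_k^2+\frac8\eta\log\frac{eN}k.
\]
\end{lem}
\begin{proof}
Write $\lambda=\log(eN/k)\ge1$. Fix indices $i_1<\dots<i_k$ in $[N]$ with $\|\x_{i_j}-\x_0\|\le r_k$, and let $A_m=\{i_1,\dots,i_m\}$. The expectations below are finite, because every candidate lies in the convex hull of the observations.

We first bound the total weight. By definition, $\sum_AW_{m,i-1}(A)R_{m,i}(A)=Z_{m,i-1}$. Therefore
\[
Z_{m,i}=\Big(1+\frac mN\Big)Z_{m,i-1}+\binom{i-1}{m-1},\qquad Z_{m,m}=1.
\]
By induction, for every realization of the data,
\begin{equation}
\label{eq:Z}
Z_{m,N}\le\Big(1+\frac mN\Big)^N\binom Nm\le\Big(\frac{e^2N}m\Big)^m.
\end{equation}

Now let $m<k$. The set $A_m$ receives weight one at step $i_m$, and all later factors are at least one. Keeping only the votes of $i_{m+1},\dots,i_k$ gives
\[
Z_{m,N}\ge W_{m,N}(A_m)\ge\prod_{j=m+1}^k\frac mNR_{m,i_j}(A_m).
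\]
Together with~\eqref{eq:Z}, this yields
\begin{equation}
\label{eq:regret}
\sum_{j=m+1}^k\log R_{m,i_j}(A_m)\le k\log\frac{e^2N}m.
\end{equation}
For $j>m$, both $\overline\y_{A_m}$ and $\pi_{m,i_j-1}$ are functions of $\y_1,\dots,\y_{i_j-1}$. We may thus apply Lemma~\ref{lem:onevote} to $\y_{i_j}$ conditionally on these images. Also, $\E\|\overline\y_{A_m}-\x_{i_j}\|^2\le V/m+4r_k^2$. Taking expectations in~\eqref{eq:regret} and using $4\eta\le1$, we obtain
\begin{equation}
\label{eq:avg}
\frac1{k-m}\sum_{j=m+1}^k\E F_\gamma(\pi_{m,i_j-1})\le\frac{\eta V}m+2r_k^2+\frac k{k-m}\log\frac{e^2N}m.
\end{equation}

Suppose first that $\eta k\ge1$, and put $h=\lfloor\eta k\rfloor\ge\eta k/2$. Consider the $h$ integers $m$ with $k-2h<m\le k-h$. They satisfy $m\ge(1-2\eta)k\ge k/2$ and $k-m\ge h$, so the last term of~\eqref{eq:avg} is at most $6\lambda/\eta$. For these $m$ and for $m<j\le k$, the numbers $q_{m,j}=1/(h(k-m))$ sum to one and are at most $h^{-2}$. The pairs $(m,i_j-1)$ are distinct, and $\Pi$ averages at most $N^2$ measures. Hence
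\[
\Pi\ge\frac{h^2}{N^2}\sum_{m,j}q_{m,j}\,\pi_{m,i_j-1}
\]
as measures. Convexity and~\eqref{eq:avg} give
\[
\E F_\gamma(\Pi)\le2\log\frac Nh+\frac{\eta V}{(1-2\eta)k}+2r_k^2+\frac{6\lambda}\eta.
\]
Since $\eta\le1/14$, we have $2\log(N/h)\le2\log(N/k)+2\log(2/\eta)\le2\lambda/\eta$. This proves the claim in this case.

If $\eta k<1$, we use that $\Pi$ puts mass at least $1/(N^2Z_{k,N})$ on $\overline\y_{A_k}$. By~\eqref{eq:Z},
\[
\E F_\gamma(\Pi)\le\gamma\Big(\frac Vk+r_k^2\Big)+2\log\frac Nk+2\log k+k\log\frac{e^2N}k\le\frac{\eta V}k+r_k^2+\frac{4\lambda}\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The measure $\Pi$ is independent of $\y_0$, and $\gamma(1-2\gamma)\ge\eta(1-5\eta)$. Applying Lemma~\ref{lem:ew} conditionally on $\Pi$ and then Lemma~\ref{lem:prior}, we get
\[
\E\|\widehat\x_\epsilon-\x_0\|^2\le\frac V{(1-7\eta)k}+\frac{Cr_k^2}\eta+\frac C{\eta^2}\log\frac{eN}k.
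\]
As $(1-7\eta)^{-1}=(1-\epsilon/2)^{-1}\le1+\epsilon$, this is~\eqref{eq:oracle}. The second claim follows from Lemma~\ref{lem:clip}, $V\le d$ and $H(r)\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $K$ count the indices $i\in[N]$ with $\|\x_i-\x_0\|^2\le dq$. Given the times, Theorem~\ref{thm:upper} bounds the risk by
\[
C\Big(dq+\frac{\sigma^2}M\Big(\frac{2d}{K+1}+\log\frac{2eN}{K+1}\Big)\Big),
\]
also when $K=0$. The variable $K$ is binomial with success probability at least $\alpha$, so $\E(K+1)^{-1}\le1/(\alpha N)$. Apply Jensen's inequality to the logarithm and divide by $d$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Remark~\ref{rmk:mean}}
\label{app:lower}
We use the elementary form of Assouad's hypercube argument. Let $\Phi$ be the standard normal distribution function.

\begin{lem}
\label{lem:cube}
Let $\x_0$ be uniform on $\{-\delta,\delta\}^p\times\{0\}^{d-p}$. Suppose that the data consist of $n$ independent $\mathcal N(\x_0,I_d)$ vectors and of other variables independent of these vectors and of $\x_0$. If $n\delta^2\le1$, every estimator has average risk at least $\Phi(-1)p\delta^2$.
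\end{lem}
\begin{proof}
For each of the first $p$ coordinates, the Bayes rule for its sign is the sign of the sample mean. It errs with probability $\Phi(-\delta\sqrt n)\ge\Phi(-1)$. An estimate without the correct sign has squared error at least $\delta^2$ in that coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Theorem~\ref{thm:upper} and $1\le H(r)\le H(\rho)$. For the lower bounds, fix $s>0$ and let $k=\#\{j:\rho_j^2<s\}$. A configuration is admissible if at least $k$ images are intact and $\|\x_i-\x_0\|^2\le s$ for all $i$. We give two such constructions.

First, let $\x_0$ be uniform on $\{\pm\delta\}^d$ with $\delta^2=\min\{s/d,1/(k+1)\}$. Put $\x_i=\x_0$ for $i\le k$ and $\x_i=\bm0$ otherwise. Lemma~\ref{lem:cube} with $n=k+1$ gives
\begin{equation}
\label{eq:lowa}
\mathcal R^*(\rho)\ge c\min\{s,\ d/(k+1)\}.
\end{equation}

Second, suppose that $1\le k\le N/2$. Let $p=\min\{d,\lfloor\log_2(N/k)\rfloor\}$ and $\delta^2=\min\{s/(4p),1\}$. Since $k2^p\le N$, we can fix $\x_1,\dots,\x_N$ in $\{\pm\delta\}^p\times\{0\}^{d-p}$ so that each vertex occurs at least $k$ times. Let $\x_0$ be a uniform vertex. Every resulting configuration is admissible, and $\y_1,\dots,\y_N$ are independent of $(\x_0,\y_0)$. Lemma~\ref{lem:cube} with $n=1$ and the bound $\log(eN/k)\le3\lfloor\log_2(N/k)\rfloor$ give
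\begin{equation}
\label{eq:lowb}
\mathcal R^*(\rho)\ge c\min\{s,\ d,\ \log(eN/k)\}.
\end{equation}

Write $H=H(\rho)\le d$ and take $s=H/2$. If $k=0$, then~\eqref{eq:lowa} gives $\mathcal R^*(\rho)\ge cH$. If $k\ge1$, then $\rho_k^2<H/2$, so~\eqref{eq:H} implies $d/k+\log(eN/k)\ge H/2$. If $d/k\ge H/4$, we again use~\eqref{eq:lowa}. Otherwise $\log(eN/k)\ge H/4$, and~\eqref{eq:lowb} gives $\mathcal R^*(\rho)\ge cH$ provided that $k\le N/2$.

In the only remaining case, $k>N/2$ and $H\le4\log(2e)<7$. Then $cH\le\mathcal R^*(\rho)+1$ holds trivially. If $N\le d$, then $d/(k+1)\ge1/2$, so~\eqref{eq:lowa} gives $\mathcal R^*(\rho)\ge cH$. If $\rho_{\lfloor N/2\rfloor+1}\ge1$, take $s=1$ instead. The new $k$ is at most $N/2$. Using~\eqref{eq:lowa} if it is zero and~\eqref{eq:lowb} otherwise, we get $\mathcal R^*(\rho)\ge c\ge cH/7$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:mean}]
Let $p=\min\{k,d\}$. For $j\le p$, put $\x_{2j-1}=k\bm e_j$ and $\x_{2j}=-k\bm e_j$, where $\bm e_j$ is the $j$-th coordinate vector. Let the remaining denatured images be $\bm0$. Every $\x_0\in\{\pm1\}^p\times\{0\}^{d-p}$ is the average of $k$ of these vectors, one from each of the first $k$ pairs. Apply Lemma~\ref{lem:cube} with $n=\delta=1$.
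\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
\label{app:poly}
We use three standard bounds. For $u>0$, each holds with probability at least $1-2e^{-u}$. If $\g\sim\mathcal N(\bm0,I_p)$, then by~\cite[Lemma~1]{laurent},
\begin{equation}
\label{eq:chi}
\big|\|\g\|^2-p\big|\le2\sqrt{pu}+2u.
\end{equation}
If $\Xi$ is a $p\times n$ matrix with independent $\mathcal N(0,v)$ entries, then by~\cite[Theorems~4.4.5 and~4.6.1]{vershynin},
\begin{equation}
\label{eq:rmt}
\|\Xi\|_{\op}^2\le Cv(p+n+u),\qquad\|\Xi\Xi^\top-nvI_p\|_{\op}\le Cv\big(p+u+\sqrt{n(p+u)}\big).
\end{equation}
Let $s_j(\cdot)$ denote the $j$-th largest singular value, taken to be zero beyond the rank.

\begin{lem}
\label{lem:pca}
Let $Y=\Theta+\Xi$, with $\Theta\in\R^{p\times n}$ fixed and $\Xi$ as above. Let $q<p$, and let $Q$ project onto the orthogonal complement of $q$ leading eigenvectors of $YY^\top$. With probability at least $1-4e^{-u}$,
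\[
\|Q\Theta\|_{\op}^2\le3s_{q+1}(\Theta)^2+Cv\big(p+u+\sqrt{n(p+u)}\big).
\]
\end{lem}
\begin{proof}
Let $P$ project onto the row space of $\Theta$, whose dimension is at most $p$. Put $\zeta=2\|\Xi P\|_{\op}^2+\|\Xi\Xi^\top-nvI_p\|_{\op}$. By rotation invariance and~\eqref{eq:rmt}, we have $\zeta\le Cv(p+u+\sqrt{n(p+u)})$ with the stated probability. For a unit vector $\uu$,
\[
2|\langle\Theta^\top\uu,\Xi^\top\uu\rangle|=2|\langle\Theta^\top\uu,P\Xi^\top\uu\rangle|\le\tfrac12\|\Theta^\top\uu\|^2+2\|\Xi P\|_{\op}^2.
\]
Expanding $YY^\top$ therefore gives
\[
\tfrac12\Theta\Theta^\top-\zeta I_p\preceq YY^\top-nvI_p\preceq\tfrac32\Theta\Theta^\top+\zeta I_p.
\]
For a unit vector $\uu$ in the range of $Q$, monotonicity of eigenvalues now yields
\[
\tfrac12\|\Theta^\top\uu\|^2-\zeta\le s_{q+1}(Y)^2-nv\le\tfrac32s_{q+1}(\Theta)^2+\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
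There are $N(\ell_*+1)$ rounds in total, so the running time is polynomial. The bound $Cd$ follows from Lemma~\ref{lem:clip}. Fix $k$ and consider the rounds run with this $k$. Put $\Delta_{\ell,i}=\|P_\ell(\x_i-\x_0)\|^2$, and let $\Theta_\ell$ have columns $P_\ell(\x_i-\y''_{\ell,0})$, $i\in J_\ell$.

\emph{Step 1: a good event.}
Let $\mathcal E$ be the event that the following hold in every round, with~\eqref{eq:E2} required only for $\ell<\ell_*$:
\begin{align}
&|D_{\ell,i}-\Delta_{\ell,i}|\le\Delta_{\ell,i}/2+w_\ell\quad\text{for all }i\in[N],\label{eq:E1}\\
&\|Q_\ell\Theta_\ell\|_{\op}^2\le3s_{d_{\ell+1}+1}(\Theta_\ell)^2+Cv_\ell\big(d_\ell+\Lambda+\sqrt{N(d_\ell+\Lambda)}\big),\label{eq:E2}\\
&\Big\||J_\ell|^{-1}\sum_{i\in J_\ell}P_\ell(\y''_{\ell,i}-\x_i)\Big\|^2\le Cv_\ell(d_\ell+\Lambda)/k.\label{eq:E3}
\end{align}
Take $u=2\Lambda$. The projection $P_\ell$ depends only on earlier rounds. Given these, $D_{\ell,i}-\Delta_{\ell,i}$ has the law of $2\sqrt{2v_\ell\Delta_{\ell,i}}\,g_1+2v_\ell(\|\g\|^2-d_\ell)$, where $\g\sim\mathcal N(\bm0,I_{d_\ell})$. By the Gaussian tail bound and~\eqref{eq:chi}, with probability at least $1-4e^{-u}$ its absolute value is at most
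\[
4\sqrt{v_\ell u\Delta_{\ell,i}}+4v_\ell(\sqrt{d_\ell u}+u)\le\Delta_{\ell,i}/2+12v_\ell u+4v_\ell\sqrt{d_\ell u}\le\Delta_{\ell,i}/2+w_\ell.
\]
Next, condition also on all $\y'_{\ell,i}$ and on $\y''_{\ell,0}$. This fixes $J_\ell$ and $\Theta_\ell$. Lemma~\ref{lem:pca}, applied in the range of $P_\ell$, gives~\eqref{eq:E2}. The bound~\eqref{eq:chi} and $|J_\ell|\ge k$ give~\eqref{eq:E3}. A union bound shows that $P(\mathcal E^c)\le(\ell_*+1)(4N+6)e^{-2\Lambda}\le C/d$. We work on $\mathcal E$ in Steps 2--4.

\emph{Step 2: screening.}
Let $S_\ell$ consist of $k$ indices with the smallest $\Delta_{\ell,i}$. The largest of these values, $\Delta_{\ell,(k)}$, is at most $r_k^2$. By~\eqref{eq:E1},
\[
\Delta_{\ell,(k)}/2-w_\ell\le D_{\ell,(k)}\le3\Delta_{\ell,(k)}/2+w_\ell.
\]
For $i\in S_\ell$, we get $D_{\ell,i}\le3\Delta_{\ell,(k)}/2+w_\ell\le3D_{\ell,(k)}+4w_\ell$. Thus $S_\ell\subset J_\ell$. In the other direction,
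\begin{equation}
\label{eq:screen}
\Delta_{\ell,i}\le2D_{\ell,i}+2w_\ell\le9r_k^2+16w_\ell\qquad\text{for all }i\in J_\ell.
\end{equation}

\emph{Step 3: halving.}
Let $\ell<\ell_*$. The matrix $\Theta_\ell$ differs by a matrix of rank at most one from the matrix $\Theta'_\ell$ with columns $P_\ell(\x_i-\x_0)$, $i\in J_\ell$. By~\eqref{eq:screen} and $d_{\ell+1}\ge d_\ell/2$,
\begin{equation}
\label{eq:sv}
s_{d_{\ell+1}+1}(\Theta_\ell)^2\le s_{d_{\ell+1}}(\Theta'_\ell)^2\le\frac{\|\Theta'_\ell\|_F^2}{d_{\ell+1}}\le\frac{CN(r_k^2+w_\ell)}{d_\ell}.
\end{equation}
The average of the $k$ columns of $Q_\ell\Theta_\ell$ indexed by $S_\ell$ has squared norm at most $\|Q_\ell\Theta_\ell\|_{\op}^2/k$. Hence
\begin{equation}
\label{eq:piece}
\|Q_\ell(\y''_{\ell,0}-\x_0)\|^2\le\frac2k\|Q_\ell\Theta_\ell\|_{\op}^2+\frac2k\sum_{i\in S_\ell}\|Q_\ell(\x_i-\x_0)\|^2.
\end{equation}
Let $B_\ell=k^{-1}\sum_{i\in S_\ell}\Delta_{\ell,i}$. We have $\|Q_\ell(\x_i-\x_0)\|^2=\Delta_{\ell,i}-\Delta_{\ell+1,i}$, and $S_{\ell+1}$ minimizes the sum of $\Delta_{\ell+1,i}$ over sets of size $k$. So the last term in~\eqref{eq:piece} is at most $2(B_\ell-B_{\ell+1})$. These terms sum to at most $2B_0\le2r_k^2$.

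The ranges of $Q_0,\dots,Q_{T-1},P_T$ decompose $\R^d$ orthogonally. We use~\eqref{eq:E2}, \eqref{eq:sv} and~\eqref{eq:piece} on the first $T$ ranges, and~\eqref{eq:E3} and~\eqref{eq:screen} on the last. This gives
\begin{equation}
\label{eq:total}
\begin{split}
\|\z_{k,T}-\x_0\|^2\le{}&C\Big(r_k^2+w_T+\frac{v_T(d_T+\Lambda)}k\Big)\\
&+C\sum_{\ell<T}\Big(\frac{N(r_k^2+w_\ell)}{kd_\ell}+\frac{v_\ell\big(d_\ell+\Lambda+\sqrt{N(d_\ell+\Lambda)}\big)}k\Big).
\end{split}
\end{equation}

\emph{Step 4: two stopping rounds.}
For $T=0$, the bound~\eqref{eq:total} is at most $C(r_k^2+d/k+\sqrt{d\Lambda}+\Lambda)$.

For the other bound, let $K=N/k+\Lambda$, and let $T$ be the first round with $d_T\le K$. It exists because $d_{\ell_*}=1$. For all $\ell\le\ell_*$, we have $d/2^\ell\le d_\ell\le2d/2^\ell$ and $v_\ell\le C\Lambda^2$. Geometric summation gives
\[
\sum_{\ell<T}\frac1{d_\ell}\le\frac CK,\qquad
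\sum_{\ell<T}\frac1{\sqrt{d_\ell}}\le\frac C{\sqrt K},\qquad
\sum_{\ell\le T}v_\ell d_\ell\le Cd,\qquad
\sum_{\ell\le T}v_\ell\sqrt{d_\ell}\le C\sqrt d.
\]
For $\ell<T$, we have $\Lambda\le d_\ell$, and so $w_\ell\le C\Lambda^{5/2}\sqrt{d_\ell}$. Since $K\le2\Lambda N/k$, we also have $w_T+v_T\Lambda\le C\Lambda^3\sqrt{N/k}$. Substituting into~\eqref{eq:total} yields
\[
\|\z_{k,T}-\x_0\|^2\le C\Big(r_k^2+\frac{d+\sqrt{dN}}k+\Lambda^3\sqrt{\frac Nk}\Big).
\]

\emph{Step 5: prediction.}
The candidates and $\mathcal E$ are independent of $\y_0^{\rm val}$. Apply Lemma~\ref{lem:ew} conditionally, with $v=2$, $\gamma=1/8$ and the uniform measure on the candidates. Before clipping, the conditional risk is at most $2\min_T\|\z_{k,T}-\x_0\|^2+C\Lambda$. On $\mathcal E$, Step 4 bounds this as required. By Lemma~\ref{lem:clip}, clipping at most doubles this bound and adds $32dP(\mathcal E^c)+8\le C$.
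\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}
\begin{proof}
Suppose that a polynomial-time estimator has risk $O(d^{\omega-\delta})$ whenever at least $k$ images are intact. Set
\[
\beta=\min\{\delta,\omega,a\}/3,\qquad\kappa=\lfloor d^{a/2-\beta}\rfloor,\qquad p=\lfloor d^{1/2-\beta}\rfloor,\qquad\mu=1/\log d.
\]
Let $m\in\{1,2,4,\dots\}$ be the least power of two with $m\kappa\ge4k$. Then $m\le\max\{1,8k/\kappa\}$, and $m\kappa=o(N)$ because $b<a$. Put $n=m\lfloor N/m\rfloor$, so that $n/N\to1$. The parameters $(n,d,\kappa,p)$ satisfy the conditions of Assumption~\ref{ass:bpc}. We build a test that contradicts it.

\emph{Step 1: Gaussian rows.}
Let $\varphi$ be the standard normal density, and define
\[
I=\{z:|z-\mu/2|\le(\log2)/\mu\},\qquad h(z)=(e^{\mu z-\mu^2/2}-1)\bm1_I(z).
\]
Then $|h|\le1$. Also $\int h\varphi=0$, since $z\mapsto\mu-z$ preserves $I$ and exchanges $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Independently replace each one in the input matrix by a draw from $(1+h)\varphi$, and each zero by a draw from $(1-h)\varphi$. Rejection sampling with at most $d$ trials per entry does this with total failure probability at most $nd2^{-d}=o(1)$.

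A uniform bit becomes $\mathcal N(0,1)$. The density $(1+h)\varphi$ agrees on $I$ with that of $\mathcal N(\mu,1)$. So a planted entry is within total variation $e^{-c\log^2d}$ of this law for large $d$. Up to total variation $o(1)$, and given the planted sets, the rows are therefore independent with laws $\mathcal N(\bm1_{i\in K}\uu,I_d)$. Under the null, $K$ is empty. Under the alternative, $K$ is a uniform set of $\kappa$ rows, and $\uu$ is $\mu$ times the indicator of the planted columns.

Split each row into three copies of variance $3$, as in Section~\ref{sec:poly}, and divide by $\sqrt3$. This gives independent vectors
\[
\g_i^{(1)},\g_i^{(2)},\g_i^{(3)}\sim\mathcal N(\bm1_{i\in K}\uu/\sqrt3,\ I_d),\qquad i\in[n].
\]

\emph{Step 2: the test.}
Partition the vectors $\g_i^{(1)}$ into consecutive blocks of size $m$. Transform each block by the $m\times m$ Sylvester--Hadamard matrix divided by $\sqrt m$. This matrix is orthogonal, has entries $\pm m^{-1/2}$, and has at least $m/2$ positive entries in every column. Append $N-n$ standard Gaussian vectors, and call the resulting list $\y_1,\dots,\y_N$. Given the planted sets, these are independent Gaussian vectors with covariance $I_d$.

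For each $i\in[n]$, form $\y_0^{[i]}=\g_i^{(2)}/\sqrt m+\sqrt{1-1/m}\,\g$, with a fresh standard Gaussian vector $\g$. Run the estimator on $(\y_0^{[i]},\y_1,\dots,\y_N)$ and call its output $\widehat\x^{[i]}$. Reject the null if
\begin{equation}
\label{eq:test}
\langle\widehat\x^{[i]},\g_i^{(3)}\rangle>\|\widehat\x^{[i]}\|\log d\qquad\text{for some }i\in[n].
\end{equation}
This test runs in polynomial time.

\emph{Step 3: the error probabilities.}
Under the null, $\g_i^{(3)}$ is standard Gaussian and independent of $\widehat\x^{[i]}$. The rejection probability is at most $ne^{-(\log d)^2/2}=o(1)$.

Under the alternative, the expected number of planted rows that share a block with another planted row is at most $\kappa^2m/(n-1)=o(\kappa)$. With probability $1-o(1)$, at least $\kappa/2$ blocks thus contain exactly one planted row. Condition on planted sets with this property. Then at least $\kappa m/4\ge k$ of the vectors $\y_1,\dots,\y_N$ have mean $\x_0=\uu/\sqrt{3m}$. Fix $i\in K$. The vector $\y_0^{[i]}$ has law $\mathcal N(\x_0,I_d)$ and is independent of $\y_1,\dots,\y_N$, so the assumed risk bound applies. Moreover,
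\[
\|\x_0\|^2=\frac{p\mu^2}{3m}\ge\frac{c\,d^{1/2-\beta}\min\{1,d^{a/2-\beta-b}\}}{\log^2d}\ge\frac{c\,d^{\omega-2\beta}}{\log^2d}.
\]
Since $2\beta<\delta$, Markov's inequality gives $\|\widehat\x^{[i]}-\x_0\|\le\|\x_0\|/2$ with probability $1-o(1)$. On this event, $\widehat\x^{[i]}\ne\bm0$ and the cosine of its angle with $\uu$ is at least $1/2$. Given $\widehat\x^{[i]}$, the statistic $\langle\widehat\x^{[i]},\g_i^{(3)}\rangle/\|\widehat\x^{[i]}\|$ is then normal with variance one and mean at least $\mu\sqrt p/(2\sqrt3)$. As $\beta\le1/6$, this mean is at least $cd^{1/6}/\log d$. So~\eqref{eq:test} holds with probability $1-o(1)$. Both error probabilities tend to zero, which contradicts Assumption~\ref{ass:bpc}.
\end{proof}

\end{document}
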